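\documentclass{llncs}
\usepackage{amsmath,amsfonts}
\numberwithin{equation}{section}
\newcommand{\Bl}{B_{\min}}
\newcommand{\Bu}{B_{\max}}

\begin{document}

\title{Quasi-Proportional Mechanisms:\\ Equilibrium by Least Total Weight}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A quasi-proportional auction awards an item with probability proportional
to a weight $w$ of the bid. Mirrokni, Muthukrishnan and Nadav showed that,
with bids in a compact interval of positive numbers, the auction has exactly
one pure Nash equilibrium. Their theorem covers the all-pay rule with
positive concave $w$, and the winners-pay rule with $w(x)=x^\gamma$,
$0<\gamma\le1$.

We give one short proof for both rules. Among the bid vectors at which nobody
wants to bid more, the one of least total weight is the equilibrium.
Existence and uniqueness follow from the same comparison of two bid vectors.
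The proof needs no fixed-point theorem, no implicitly defined function and no
smoothness of $w$. It extends to unrestricted bids when $w$ is continuous and
strictly increasing. We also turn it into an algorithm for an
$\epsilon$-equilibrium, polynomial in $1/\epsilon$ and the magnitudes of the
data, and recover the two-buyer revenue theorems for power weights.
\end{abstract}

\section{Introduction}

Take two bidders $A$ and $B$ who both value an item at $9$. Each pays her bid
and wins with probability proportional to it, so the best reply to a bid
$0<x<9$ is $3\sqrt{x}-x$. Suppose that $A$ bids $4$ and $B$ bids $2$. Neither
wants to bid more: $B$ is at her best reply, and $A$ is above hers. Can we
move toward equilibrium while preserving this property? If $A$ simply lowers
her bid a little, then $B$ wants to raise hers. Suppose instead that we move
one unit from $A$'s bid to $B$'s. The total is still $6$, but at the bids
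$(3,3)$ \emph{both} bidders are strictly above their best replies, and there
is room to lower the total. This paper shows that such a transfer is always
available until equilibrium is reached.

The example is a \emph{quasi-proportional} auction, in which bidder $i$ wins
with probability $w(b_i)/\sum_j w(b_j)$. Mirrokni, Muthukrishnan and
Nadav~\cite{MMN} proposed these auctions as a way to earn revenue without
priors or reserve prices. Their main theorem, on which their revenue analysis
rests, says that the all-pay and winners-pay versions each have exactly one
pure Nash equilibrium.

\paragraph{Known Proofs of Existence and Uniqueness.}
The argument in~\cite{MMN} is that the games are socially concave. It then
appeals to Even-Dar, Mansour and Nadav~\cite{EMN} and to Rosen~\cite{Rosen},
whose existence theorem relies on Kakutani's fixed-point theorem.

A more elementary route comes from contest theory, where the all-pay game is
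known as a Tullock contest. It is due to Szidarovszky and
Okuguchi~\cite{SO}, and was streamlined by Cornes and Hartley~\cite{CH}. One
solves each bidder's optimality condition for her winning probability as a
function of the total weight. One shows that this \emph{share function} is
well defined, continuous and decreasing, and determines its behavior at both
ends of its domain. The intermediate value theorem then gives a total at
which the shares sum to one. Nondifferentiable payoffs are treated
in~\cite{CHgeo}. Yamazaki~\cite{Y08} allows both nondifferentiable weights
and caps on bids, and later gave a simpler proof for differentiable
weights~\cite{Y13}.

The winners-pay game is a form of price competition with attraction demand,
with the bid acting as a discount. Existence and uniqueness for such games
are studied in~\cite{GHKP,NS18}. The ordinal potential of Nocke and
Schutz~\cite{NS25} gives a very short existence proof for them, but it does
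not apply to the all-pay game. Wen, Bax and Li~\cite{WBL} prove existence in
the winners-pay auction for $w(x)=x^\gamma$ and all $\gamma>0$ by Brouwer's
theorem, and ask about uniqueness for $\gamma>1$.

These proofs suggest two questions.

\medskip
\noindent{\bf 1.} Can existence be proved for both payment rules at once,
without a fixed-point theorem and without constructing share functions?

\medskip
\noindent{\bf 2.} Can the inequality that gives uniqueness also give
existence?

\medskip
\noindent{\bf Our Contribution.} The answer to both is yes.

\noindent{\bf 1.} We prove the theorem of~\cite{MMN} from one comparison
(Lemma~\ref{compare}), which is checked by inspecting a product of three
factors. Applied to two equilibria, it gives uniqueness. Applied before and
after a transfer, it shows that a minimizer of the total weight, among the
vectors at which nobody wants to bid more, is an equilibrium. No equation is
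solved, so there is no solution whose continuity or limits have to be
established. The only topological input is that a continuous function attains
its extrema on a compact set.

\noindent{\bf 2.} The method also gives the accompanying results.

{\bf 2.1.} For winners-pay, any strictly increasing log-concave weight is
allowed. For both rules, bids may range over $[0,\infty)$ if $w$ is continuous
and strictly increasing there. This includes the case asked about
in~\cite{WBL}, although in view of the pricing literature we do not claim that
fact as new.

{\bf 2.2.} For power weights we recover the two-buyer revenue theorems
of~\cite{MMN}. For winners-pay we obtain the leading constant, for any fixed
number of buyers, as the highest value tends to infinity.

{\bf 2.3.} Transfers of a fixed size compute an $\epsilon$-equilibrium, given
evaluations of $w$, its inverse and its right derivative. As in~\cite{MMN},
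the time is polynomial in $1/\epsilon$ and in the magnitudes of the data,
rather than in their bit lengths.

\medskip
The monotonicity in Lemma~\ref{compare} is the same one that makes share
functions decrease, and its use for uniqueness is
standard~\cite{Watts,CH,CHgeo}. Taking a least supersolution is Perron's
idea~\cite{Perron}, and spreading the slack of one inequality over all of
them recalls Wielandt's proof of the Perron--Frobenius
theorem~\cite{Wielandt}. What is new, to our knowledge, is the transfer
argument for existence and the algorithm derived from it.

\section{Preliminaries}\label{prelim}

There are $n\ge2$ buyers, with values $\alpha=v_1\ge\dots\ge v_n>0$. Buyer $i$
chooses a bid $b_i$ in an interval $I$. The \emph{total weight} of a bid
vector $b$ is $\sigma(b)=\sum_j w(b_j)$, and buyer $i$ wins with probability
$p_i(b)=w(b_i)/\sigma(b)$. There are two payment rules.

\begin{enumerate}
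\item {\bf All-pay.} The utility of buyer $i$ is $u_i(b)=v_ip_i(b)-b_i$, and
the revenue is $\sum_i b_i$.
\item {\bf Winners-pay.} The utility of buyer $i$ is
$u_i(b)=(v_i-b_i)p_i(b)$, and the revenue is $\sum_i b_ip_i(b)$.
\end{enumerate}

The \emph{efficiency} is $\sum_i v_ip_i(b)$. We say that buyer $i$
\emph{underbids} at $b$ if $u_i(t,b_{-i})>u_i(b)$ for some $t>b_i$ in $I$, and
that she \emph{overbids} if this holds for some $t<b_i$ in $I$. An
\emph{equilibrium} (always pure) is a vector at which nobody does either. At
an \emph{$\epsilon$-equilibrium}, no buyer can gain more than $\epsilon$ by
changing her bid. We consider two models.

\begin{itemize}
\item {\bf Bounded bids.} Here $I=[\Bl,\Bu]$ with $0<\Bl<\Bu<\infty$, and $w$
is positive and strictly increasing on $I$. On an open interval containing
$I$, either $w$ is concave (for all-pay) or $\log w$ is concave (for
winners-pay).
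\item {\bf Unrestricted bids.} Here $I=[0,\infty)$, and $w$ is continuous and
strictly increasing with $w(0)\ge0$. On $(0,\infty)$, either $w$ is concave
(for all-pay) or $\log w$ is concave (for winners-pay). If all weights are
zero, the item is awarded by an arbitrary fixed lottery.
\end{itemize}
A positive concave function is log-concave, so concave weights qualify under
both rules.

By concavity, $w$ has finite one-sided derivatives $w'_\pm$ at positive bids.
The ratio of buyer $i$'s marginal benefit to her marginal cost is
\begin{equation}\label{ratio}
r_i^\pm(b)=
\begin{cases}
\displaystyle (1-p_i(b))\cdot\frac{v_i}{\sigma(b)}\cdot w'_\pm(b_i)
  &\text{for all-pay,}\\[2ex]
\displaystyle (1-p_i(b))\cdot(v_i-b_i)\cdot\frac{w'_\pm(b_i)}{w(b_i)}
  &\text{for winners-pay.}
\end{cases}
\end{equation}
Indeed, the one-sided derivatives of $p_i$ in $b_i$ are
$(1-p_i)w'_\pm(b_i)/\sigma$, so those of $u_i$ are $r_i^\pm-1$ and
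$p_i(r_i^\pm-1)$ respectively. Thus \emph{every small enough raise is
profitable if $r_i^+>1$, and every small enough cut is profitable if
$r_i^-<1$.}

\section{A Warm-up: Two Buyers under the All-pay Rule}

To see~\eqref{ratio} at work, we repeat a computation from~\cite{MMN}. Let the
values be $\alpha$ and $1$, let bids be unrestricted, and let $w(x)=x^\gamma$
with $0<\gamma\le1$. Both bids are positive in equilibrium. For a sole
positive bidder would halve her bid, and if both bid zero, a buyer with
$p_i\le1/2$ would take the item with a tiny bid. So $r_i^\pm=1$, which reads
\[ b_i=\gamma v_i\,p_1p_2\qquad(i=1,2). \]
These equations have exactly one solution, since they force $b_1=\alpha b_2$
and hence $p_1=\alpha^\gamma/(1+\alpha^\gamma)$. It is an equilibrium because
each utility is concave in the buyer's own bid. We have obtained the
following.

\begin{theorem}[\cite{MMN}]
In the two-buyer all-pay auction above, the equilibrium revenue is
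$\gamma(1+\alpha)\alpha^\gamma/(1+\alpha^\gamma)^2$ and the efficiency is
$(1+\alpha^{1+\gamma})/(1+\alpha^\gamma)$. As $\alpha\to\infty$, these are
asymptotic to $\gamma\alpha^{1-\gamma}$ and $\alpha$.
\end{theorem}

In general the equations cannot be solved explicitly. The next section only
compares the values of~\eqref{ratio} at two bid vectors.

\section{Equilibrium: Existence and Uniqueness from One Comparison}
\label{main}

We work with bounded bids and either payment rule. The utilities are
continuous, so a buyer who underbids (or overbids) at $b$ also does so at all
nearby vectors.

\begin{lemma}\label{compare}
Suppose that $b_i<b'_i$, $p_i(b)\le p_i(b')$ and $\sigma(b)\le\sigma(b')$.
Then $r_i^+(b)>1$ or $r_i^-(b')<1$.
\end{lemma}
\begin{proof}
Suppose $r_i^-(b')\ge1$. Its first and third factors in~\eqref{ratio} are
nonnegative, so all three are positive. Each factor of $r_i^+(b)$ is at least
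as large; for the third, this is the concavity of $w$ or of $\log w$. One
factor is strictly larger. For winners-pay it is the second. For all-pay it is
one of the first two, because $p_i\sigma=w(b_i)$ is strictly smaller at $b$
than at $b'$. Hence $r_i^+(b)>1$. \qed
\end{proof}

\begin{lemma}\label{notboth}
If buyer $i$ underbids at $b$, then $r_i^+(b)>1$ and she does not overbid.
\end{lemma}
\begin{proof}
Let $t$ be a best bid for her in $[b_i,\Bu]$. Then $t>b_i$, so
$r_i^-(t,b_{-i})\ge1$. By Lemma~\ref{compare}, $r_i^+(s,b_{-i})>1$ for every
bid $s<t$. So a small raise is profitable from each such $s$, and her best bid
in $[\Bl,b_i]$ can only be $b_i$. \qed
\end{proof}

\begin{theorem}\label{bounded}
With bounded bids, the all-pay and winners-pay auctions each have exactly one
equilibrium. It is the vector of least total weight among those at which
nobody underbids.
\end{theorem}
\begin{proof}
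\emph{Existence.} The set $K$ of vectors at which nobody underbids is closed
in $I^n$ and contains $(\Bu,\dots,\Bu)$. Let $b$ minimize $\sigma$ on $K$, and
suppose that some buyer $i$ overbids at $b$. In particular, $b_i>\Bl$.

Let $J=\{j\ne i: b_j<\Bu\}$. Transfer a little weight from $i$ to each buyer
in $J$, keeping $\sigma$ fixed. Each $j\in J$ had $r_j^+(b)\le1$, and her bid
and winning probability have gone up. By Lemma~\ref{compare}, she now
overbids. If the transfer is small, $i$ still overbids. Now lower $i$'s bid a
little more, so that everyone in $J\cup\{i\}$ continues to overbid. None of
them underbids, by Lemma~\ref{notboth}, and the other buyers are at $\Bu$. We
have found a vector in $K$ of smaller total weight, a contradiction. So every
minimizer is an equilibrium.

\emph{Uniqueness.} Let $b\ne b'$ be equilibria with $\sigma(b)\le\sigma(b')$.
Choose $i$ with $p_i(b)<p_i(b')$ if possible. Otherwise the two probability
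vectors coincide, so $\sigma(b)<\sigma(b')$, and we choose any $i$ with
$p_i(b)>0$. In both cases $b_i<b'_i$, since $w(b_i)=p_i\sigma$. By
Lemma~\ref{compare}, buyer $i$ underbids at $b$ or overbids at $b'$, a
contradiction. \qed
\end{proof}

The all-pay statement in~\cite{MMN} does not ask $w$ to be increasing, but
this makes no difference.

\begin{corollary}[the theorem of~\cite{MMN}]
Let bids lie in $I=[\Bl,\Bu]$, where $0<\Bl<\Bu<\infty$. There is exactly one
equilibrium in the all-pay auction when $w$ is concave on $(0,\infty)$ and
positive on $I$, and in the winners-pay auction when $w(x)=x^\gamma$ with
$0<\gamma\le1$.
\end{corollary}
\begin{proof}
The winners-pay case is contained in Theorem~\ref{bounded}. For all-pay, let
$m$ be the least maximizer of $w$ on $I$. Any bid above $m$ is strictly worse
than $m$, so replacing $I$ by $[\Bl,m]$ does not change the equilibria. If
$m=\Bl$ we are done. Otherwise $w$ is strictly increasing on $[\Bl,m]$ by
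concavity, and Theorem~\ref{bounded} applies. \qed
\end{proof}

The same proof works without bounds on the bids. The routine checks at the bid
zero are in Appendix~\ref{zero}.

\begin{theorem}\label{unrestricted}
With unrestricted bids, the all-pay and winners-pay auctions each have exactly
one equilibrium, and its total weight is positive.
\end{theorem}

\section{Revenue of Winners-pay Mechanisms}

For two buyers with values $\alpha$ and $1$, the weights $x$ and $\sqrt x$ are
analyzed separately in~\cite{MMN}, and give revenue of order $\alpha^{1/2}$
and $\alpha^{2/3}$. Bounds for other exponents appear in~\cite{WBL}.
Formula~\eqref{ratio} handles all exponents together.

\begin{theorem}\label{revenue}
Consider the winners-pay auction with unrestricted bids and $w(x)=x^\gamma$.
Fix $\gamma>0$, $n$ and $v_2,\dots,v_n$, and put
$W=\sum_{j\ge2}\bigl(\gamma v_j/(1+\gamma)\bigr)^\gamma$. As
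$\alpha\to\infty$, the equilibrium revenue is asymptotic to
$(\gamma W\alpha)^{1/(1+\gamma)}$ and the efficiency is asymptotic to
$\alpha$.
\end{theorem}
\begin{proof}
Since $\sigma>0$ in equilibrium, a zero bid earns nothing, whereas a small
positive bid earns something. So all bids are positive and $r_i^\pm=1$, that
is,
\begin{equation}\label{foc}
b_i=\gamma(1-p_i)(v_i-b_i).
\end{equation}
In particular $b_j<v_j$, so $R=\sum_{j\ge2}b_j^\gamma$ stays bounded. We claim
that $p_1\to1$. If $1-p_1$ were bounded away from zero along a sequence
$\alpha\to\infty$, then~\eqref{foc} would give $b_1\to\infty$, and so
$1-p_1=R/(b_1^\gamma+R)\to0$, a contradiction. The claim gives the efficiency.

Now~\eqref{foc} shows that $b_1/\alpha\to0$ and that
$b_j\to\gamma v_j/(1+\gamma)$ for $j\ge2$. Hence $R\to W$. Multiplying
\eqref{foc} for $i=1$ by $b_1^\gamma=p_1\sigma$ gives
\[ b_1^{1+\gamma}=\gamma p_1R\,(\alpha-b_1)\sim\gamma W\alpha . \]
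Finally, the revenue is $p_1b_1+o(1)$. \qed
\end{proof}

For $n=2$ and $v_2=1$, the revenue is therefore asymptotic to
$\sqrt{\alpha/2}$ when $w(x)=x$, and to $(\alpha^2/12)^{1/3}$ when
$w(x)=\sqrt x$.

\section{An Efficient Algorithm from the Existence Proof}

The equilibrium is approximated in~\cite{MMN} by simulating no-regret
learners. For the all-pay rule with concave power weights, bisection on share
functions achieves time polynomial in $\log(1/\epsilon)$~\cite{He}. Here we
simply run the existence proof with a fixed step size.

Let bids be bounded, let $\epsilon>0$, and put
\[
V=\max\{v_1,\Bu\},\qquad \kappa=\frac{w(\Bu)}{w(\Bl)},\qquad
\delta=\frac{\epsilon\,w(\Bl)}{2(n+1)V}.
\]
If $w(b_i)\ge w(\Bl)+n\delta$, define a vector $b^{(i)}$ as follows. Add
$\delta$ to every other buyer's weight, truncating at $w(\Bu)$. Then lower
$i$'s weight so that $\sigma(b^{(i)})=\sigma(b)-\delta$. Her weight falls by
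between $\delta$ and $n\delta$, so $b^{(i)}\in I^n$.

\medskip
\noindent{\bf Algorithm.}
\begin{enumerate}
\item Start with $b=(\Bu,\dots,\Bu)$.
\item While some $b^{(i)}$ is defined and has $r_i^+(b^{(i)})\le1$, move from
$b$ to $b^{(i)}$.
\item Subtract $n\delta$ from every weight, truncating at $w(\Bl)$. Return the
resulting bid vector $\hat b$.
\end{enumerate}

\begin{theorem}\label{algorithm}
With bounded bids and either payment rule, the algorithm returns an
$\epsilon$-equilibrium after at most $2n(n+1)\kappa V/\epsilon$ moves. Each
pass through Step~2 takes $O(n)$ arithmetic operations and evaluations of $w$,
$w^{-1}$ and $w'_+$.
\end{theorem}
\begin{proof}
The total weight starts at $nw(\Bu)$ and falls by $\delta$ in each move, which
bounds the number of moves. Once the truncated increments have been summed,
each $i$ can be tested with $O(1)$ operations.

We claim that throughout Step~2, every buyer is at $\Bu$ or has $r^+\le1$.
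After a move to $b^{(i)}$, this holds for $i$ by the test. Let $j\ne i$ end
below $\Bu$, so that her weight rose by exactly $\delta$ and she had
$r_j^+\le1$. For winners-pay, none of the three factors of $r_j^+$ has
increased, and a product above $1$ would require all three to be positive. So
$r_j^+\le1$ still holds. For all-pay, let $R=\sigma-w(b_j)$ before the move.
The quantity $(1-p_j)/\sigma$ changes from $R/\sigma^2$ to
$(R-2\delta)/(\sigma-\delta)^2$. This is no increase, since
$(1-\delta/\sigma)^2\ge1-2\delta/R$. Nor has $w'_+(b_j)$ increased, and the
claim follows. By Lemma~\ref{notboth}, nobody underbids at the vector $b$ that
ends Step~2.

Fix a buyer $i$. Let $c=b^{(i)}$ if this vector is defined, and
$c=(\Bl,b_{-i})$ otherwise. Buyer $i$ does not overbid at $c$. In the first
case this is Lemma~\ref{notboth}, as the failed test shows that she underbids,
and in the second it is trivial. Both $b$ and $c$ lie in
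\[
N=\{a\in I^n:\ 0\le w(a_j)-w(\hat b_j)\le(n+1)\delta\ \text{ for all }j\}.
\]
For every bid $t\in I$ there is thus an $a\in N$ with
$u_i(t,a_{-i})\le u_i(a)$: take $a=b$ if $t\ge b_i$, take $a=c$ if $t\le c_i$,
and take $a=(t,b_{-i})$ otherwise.

The derivative of $p_i$ in any one weight has absolute value at most
$1/\sigma\le1/(nw(\Bl))$. So $p_i(a)$ and $p_i(\hat b)$ differ by at most
$(n+1)\delta/w(\Bl)=\epsilon/(2V)$, and so do $p_i(t,a_{-i})$ and
$p_i(t,\hat b_{-i})$. As a function of the winning probability and the bid,
utility is $V$-Lipschitz in the former and nonincreasing in the latter. Since
$a_i\ge\hat b_i$,
\[
u_i(t,\hat b_{-i})\le u_i(t,a_{-i})+\epsilon/2\le u_i(a)+\epsilon/2
\le u_i(\hat b)+\epsilon ,
\]
as required. \qed
\end{proof}

\begin{remark}
For unrestricted bids, concave $w$ and $\epsilon<\alpha$, run the algorithm on
$[\epsilon,\alpha]$. A bid below $\epsilon$ earns at most $\epsilon$ more than
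the bid $\epsilon$, and a bid above $\alpha$ is worse than zero. So the output
is a $2\epsilon$-equilibrium. Concavity gives $\kappa\le\alpha/\epsilon$, so
there are $O(n^2\alpha^2/\epsilon^2)$ moves. For comparison, the convergence
rate stated in~\cite{MMN} corresponds to
$O(n^2(\sum_jv_j)^2/\epsilon^2)$ rounds when $v_n=1$.
\end{remark}

\section{Concluding Remarks}

Apart from continuity, the proof of Theorem~\ref{bounded} uses the payment
rule only through Lemma~\ref{compare}, which concerns one buyer at a time. It
therefore applies unchanged when each buyer has her own bounded bid interval,
her own weight function as in Section~\ref{prelim}, and either of the two
payment rules. We have made no attempt to optimize the algorithm. It would be
interesting to know whether repeatedly halving $\delta$ gives a running time
logarithmic in $1/\epsilon$ with an equally short analysis.

\appendix
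\section{Proof of Theorem~\ref{unrestricted}}\label{zero}

\begin{proof}
A bid above $v_1$ has negative utility and the bid $0$ does not. So
restricting the bids to $[0,v_1]$ leaves the equilibria unchanged. We use the
argument of Section~\ref{main} with $\Bl=0$ and $\Bu=v_1$. Three points need
checking.

\emph{The set $K$ is compact, and $\sigma>0$ on it.} Let $\tau=v_n/4$. If
$\sigma(b)<w(\tau)/4$, then all bids are below $\tau$. Some buyer $i$ has
$p_i\le1/2$, and hence utility at most $v_i/2$. Bidding $\tau$ would give her
at least $4v_i/5-\tau>v_i/2$, so she underbids. Thus $K$, which contains all
equilibria, lies in the compact set $\{\sigma\ge w(\tau)/4\}$. The utilities
are continuous on this set and raising a bid does not leave it, so $K$ is
closed. From now on we consider only vectors with $\sigma>0$.

\emph{The discontinuity at $\sigma=0$ does no harm.} A buyer can reach
$\sigma=0$ by deviating only if all her rivals have weight zero. She then wins
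with certainty and does not underbid, so Lemma~\ref{notboth} is vacuous for
her. Halving her bid is profitable at that vector and at all nearby ones, so
overbidding still persists under small perturbations.

\emph{The ratio $r_i^+$ at $b_i=0$.} Here $p_i\le1/2$, so the first two
factors in~\eqref{ratio} are positive. If the third factor is finite, nothing
changes. If it is infinite, put $r_i^+=\infty$; the right derivative of $u_i$
is then $+\infty$. For winners-pay with $w(0)=0$, also put $r_i^+=\infty$; the
buyer's utility is then zero, and every small raise makes it positive. So it
remains true that small raises are profitable when $r_i^+>1$, and
Lemma~\ref{compare} is trivial when $r_i^+(b)=\infty$.

With these observations, the proofs of Lemmas~\ref{compare} and~\ref{notboth}
and of Theorem~\ref{bounded} apply as written. \qed
\end{proof}

\end{document}
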